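# Independence weights are nearly efficient, but their bootstrap intervals are too short

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance covariance optimal weights (DCOWs) adjust for confounding by making a continuous treatment as nearly independent of the covariates as the sample allows. In practice they are computed without a penalty, and uncertainty is assessed with the bootstrap. We determine what this procedure does in large samples with $p$ continuous covariates. The limiting mean squared distance between the DCOWs and the true stabilized weights is at most of order $(\log p)/p$. With many confounders, weighting alone therefore nearly matches the oracle doubly-robust estimator. We also find the form of the weights recomputed on a bootstrap sample, and with it an explicit bootstrap variance. Efron's bootstrap and the Bayesian bootstrap are inconsistent in every sufficiently large dimension, even in a randomized trial. As $p$ grows, nominal 95% intervals can have coverage approaching 86.5% for the former and zero for the latter. Half-sampling is the only exchangeable scheme of unit variance whose error vanishes as $p$ grows. We also give an interval with asymptotically exact coverage for every $p\ge13$. Coverage errors are averaged over doses.

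## 1 Introduction

The effect of a continuous treatment cannot be read from observational data without adjusting for confounding. The classical adjustment uses the stabilized generalized propensity score (GPS) weights $w^*(x,a)=f_A(a)/f_{A|X}(a\mid x)$ (Robins et al., 2000), which involve a conditional density that is hard to model. Huling, Greifer and Chen (2021) dispense with that model. Their DCOWs minimize a weighted distance covariance between treatment and covariates, plus two energy distances that hold the marginal distributions in place.

Their distribution theory does not cover the procedure that they use. Their convergence rate requires a penalty on the weights. Their normal limit further requires a cap on the weights and a consistent outcome model. Their analyses use unpenalized weights, and their confidence bands come from the nonparametric bootstrap. They observe that the weights are stable without a penalty, leave open whether even the penalized weights approach $w^*$, and defer a rigorous assessment of inference.

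Earlier work does not settle these questions. Hirshberg and Wager (2021) show that penalized balancing weights converge to the inverse propensity weights, by an argument that relies on the penalty. Root-$n$ results for unpenalized energy balancing impose conditions on the size of the weights (Huling and Mak, 2024; Jiang and Huling, 2023). Abadie and Imbens (2008) proved that the bootstrap fails for matching. Santra, Chen and Park (2026) caution that it may fail for distributional balancing with a binary treatment, and propose subsampling. We know of no result that gives the bootstrap variance of independence weights.

We make three contributions. First, we give an explicit approximation to the unpenalized weights, both on the original sample and on a resample. On the original sample the approximation is $w^*$. Its error *decreases* with the number of covariates, and the GPS need only be continuous. Second, we deduce that the weighted dose-response estimator is close to the oracle doubly-robust estimator, and we compute the coverage of every exchangeable bootstrap. Finally, we give two remedies for the undercoverage that we find.

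The reason for these results is that the criterion contains a hidden ridge penalty. Implicit penalties are known in high-dimensional regression (El Karoui, 2010; Liang and Rakhlin, 2020; Bartlett et al., 2020), and the heuristics of Mallinar et al. (2022) predict an excess risk of order $1/p$ for Laplace kernel interpolation. Our problem has fixed dimension, a nonnegativity constraint and a random target. General bounds for positive weights on random points lose a power of $\log n$ (Neumayer et al., 2026), whereas we need the minimum of the criterion to within a factor close to one. We obtain it by smearing each observation over a small neighborhood, a device borrowed from Coulomb gases (Rougerie and Serfaty, 2016).

Section 2 defines the resampled weights and explains the hidden penalty. Section 3 states the results, Section 4 evaluates the coverage formula, and Section 5 discusses limitations. Regularity conditions are in the Appendix and proofs are in the Supplementary Material.

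## 2 Weighting, Resampling, and Dependence

### 2.1 Setup, notation, and assumptions

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathcal X=[0,1]^p$ and treatment $A\in\mathcal A\subset\mathbb R$. Write $Z=(X,A)$, $\mu(z)=E[Y\mid Z=z]$, $\varepsilon=Y-\mu(Z)$ and $\sigma^2(z)=E[\varepsilon^2\mid Z=z]$. Under consistency, ignorability and positivity, the average dose-response function (ADRF) is $\mu(a)=E\mu(X,a)$. Let $\Pi=F_X\otimes F_A$, and write $\nu(u)=\int u\,d\nu$.

Conditions (A1)–(A4) in the Appendix involve a bound $B$. All limits are taken as $n\to\infty$ with $p$ and the distribution fixed. The positive constants $C$ and $c$ **do not depend on $p$**. They depend only on $B$ and, in results about the ADRF, on the smoothing kernel $K$, the dose interval $I$ and the level $\alpha$. The symbols $O$ and $o$ may depend on $p$ and on the distribution.

### 2.2 Independence weights on a resample

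For signed measures of total mass zero, let
$$\langle\nu,\nu'\rangle_{\mathcal E}=-\iint\|x-x'\|\,d\nu(x)\,d\nu'(x'),\qquad \mathcal E(\nu)=\langle\nu,\nu\rangle_{\mathcal E}.$$
For a probability measure $G$, put $k_G(x,x')=1+\langle\delta_x-G,\delta_{x'}-G\rangle_{\mathcal E}$.

A resample is described by multipliers $M_i\ge0$ that sum to $n$ and are independent of the data (Præstgaard and Wellner, 1993). Let $F_X^M=n^{-1}\sum_iM_i\delta_{X_i}$, define $F_A^M$ likewise, and put $\Pi^M=F_X^M\otimes F_A^M$. The criterion is
$$\mathcal D^M(v)=\frac1{n^2}\sum_{i,j}v_iv_j\{k^M(Z_i,Z_j)-1\},\qquad k^M(z,z')=k_{F_X^M}(x,x')\,k_{F_A^M}(a,a').\tag{1}$$
Let $W$ minimize (1) subject to $v_i\ge0$, $\sum_iv_i=n$, and $v_i=0$ whenever $M_i=0$.

When $M\equiv1$, expanding the product in (1) gives the three terms of the criterion of Huling et al. (2021). In that case $W$ is the vector of DCOWs, which we denote by $w$. When $M$ is multinomial, $W_i$ is the total weight that the DCOWs of Efron's bootstrap sample give to the copies of unit $i$.

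With $K_h(t)=K(t/h)/h$, the ADRF is estimated by
$$\widehat\mu^M(a)=\frac{\sum_iW_iK_h(A_i-a)Y_i}{\sum_iW_iK_h(A_i-a)}.\tag{2}$$
We write $\widehat\mu(a)$ when $M\equiv1$.

### 2.3 The penalty hidden in the criterion

Define
$$\kappa(a)=\mathcal E(\delta_a-F_A)=2E|a-A|-E|A-A'|,\qquad\beta(a)=\frac1{1+\kappa(a)},$$
where $A'$ is an independent copy of $A$.

The following heuristic motivates our approximation. In the Fourier domain, (1) is a sum over frequencies of $X$. A sample of size $n$ can balance roughly the lowest $n$ of them. At higher frequencies, distinct observations are almost orthogonal, and unit $i$ contributes a multiple of
$$(W_i-M_i)^2+\kappa(A_i)W_i^2.\tag{3}$$
When $p$ is large, the transition between the two ranges carries little of the criterion. The weights should then minimize (3), subject to having local average $w^*$.

That problem has an explicit solution. For a random variable $M_0\ge0$ with mean one, define
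$$\Omega(m;z)=\mathbb 1(m>0)\,\{\beta(a)m+\theta(z)\}_+,\qquad\text{where }\theta(z)\text{ solves }E\,\Omega(M_0;z)=w^*(z).\tag{4}$$
Let $\Omega_n$ and $\theta_n$ denote these quantities when $M_0$ has the empirical distribution of $M_1,\dots,M_n$, and put
$$W_i^\circ=\Omega_n(M_i;Z_i).$$
On the original sample, $W_i^\circ=w^*(Z_i)$. On a resample, the usual bootstrap argument would require the weights $M_iw^*(Z_i)$. Rule (4) differs because (3) penalizes the pooled weight of all copies of a unit.

## 3 The Limiting Weights and Their Consequences for Inference

### 3.1 Asymptotic properties of the weights

**Theorem 3.1.** *Under (A1) and (A2), $\sum_iW_i^2=O_p(n)$ and*
$$\limsup_{n\to\infty}\;E\min\Big\{1,\ \frac1n\sum_{i=1}^n(W_i-W_i^\circ)^2\Big\}\le C\,\frac{\log p}{p}.$$
*In particular, this bound holds for $n^{-1}\sum_i\{w_i-w^*(Z_i)\}^2$.*

Thus the unpenalized weights are stable, and with many covariates they nearly recover the GPS weights. The treatment in this theorem may be continuous, discrete or mixed.

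### 3.2 Estimation of the ADRF

For a weight vector $v$, define
$$\mathbb G_n(v)=\frac{\sqrt{h/n}}{f_A(a)}\sum_iv_iK_h(A_i-a)\varepsilon_i,\qquad \Sigma(a)=\frac{\int K^2}{f_A(a)}\,E[\sigma^2(Z)w^*(Z)^2\mid A=a].$$

**Theorem 3.2.** *Assume (A1), (A2) and (A4). Let $a$ be uniform on $I$ and independent of everything else. Then*
$$\sqrt{nh}\,\{\widehat\mu^M(a)-\mu(a)\}=\mathbb G_n(W^\circ)+r_n,\qquad \limsup_{n\to\infty}E\min(1,r_n^2)\le C\,\frac{\log p}p.$$
*The same holds for weighted local linear regression.*

On the original sample the leading term is $\mathbb G_n(w^*)$, which tends to $N(0,\Sigma(a))$. This is the limit of the doubly-robust estimator of Kennedy et al. (2017) with both nuisance functions known. Using the true GPS weights in (2) would instead replace $\sigma^2(Z)$ by the larger quantity $\sigma^2(Z)+\{\mu(Z)-\mu(a)\}^2$.

### 3.3 Coverage of the bootstrap

Let $M_0$ have the limiting distribution of the multipliers, and put $q=P(M_0>0)$. Three cases are of most interest.

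- For Efron's bootstrap, $M_0$ is Poisson with mean one and $q=1-1/e$.
- For the Bayesian bootstrap, $M_0$ is standard exponential and $q=1$.
- For half-sampling, a random half of the units receive $M_i=2$, the others receive $0$, and $q=1/2$.

The ratio of the bootstrap variance to the true variance is governed by
$$\rho(a)=\frac{E[\sigma^2(Z)\operatorname{Var}\{\Omega(M_0;Z)\mid Z\}\mid A=a]}{E[\sigma^2(Z)\,w^*(Z)^2\mid A=a]}.\tag{5}$$

**Theorem 3.3.** *Assume (A1)–(A4). Let $\mathrm{CP}_n(a)$ be the probability that the percentile or basic bootstrap interval of level $1-\alpha$ contains $\mu(a)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Then*
$$\limsup_{n\to\infty}\int_I\Big|\mathrm{CP}_n(a)-\big\{2\Phi\big(z_\alpha\sqrt{\rho(a)}\big)-1\big\}\Big|\,da\le C\Big(\frac{\log p}p\Big)^{1/4}.$$

**Corollary 3.4.** *Suppose also that $\operatorname{Var}M_0=1$, so that $q\ge1/2$.*

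*(a) If $q=1/2$, then $M_0$ has the half-sampling distribution and $\rho\equiv1$.*

*(b) If $\sigma^2(x,a)$ does not depend on $x$, then*
$$\frac1q-1\ \le\ \rho(a)\ \le\ \frac1q-1+\Big(2-\frac1q\Big)\frac{\beta(a)^2}{E[w^{*2}\mid A=a]}.\tag{6}$$
*The upper bound is an equality if $w^*(\cdot,a)\ge\beta(a)$. For Efron's bootstrap, $w^*(\cdot,a)\ge\beta(a)/e$ suffices.*

*(c) If $q>1/2$, there is a $p_0$, depending only on $B,K,I,\alpha,q$, such that for every $p\ge p_0$ and every distribution as in (b),*
$$\limsup_{n\to\infty}\frac1{|I|}\int_I\mathrm{CP}_n(a)\,da<1-\alpha.$$

By Fatou's lemma, (c) implies that $\liminf_n\mathrm{CP}_n(a)<1-\alpha$ on a set of doses of positive measure. The failure occurs for every homoskedastic distribution that meets the conditions.

### 3.4 An interval with exact limiting coverage

Half-sampling needs no regression, but its guarantee is approximate when $p$ is fixed. An exact limit is available if a regression is used for the standard error alone.

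**Theorem 3.5.** *Assume (A1) and (A4), and let $\widehat\varepsilon_i$ satisfy $\max_i|\widehat\varepsilon_i-\varepsilon_i|=o_p(1)$. Then the coverage probability $\mathrm{CP}_n(a)$ of*
$$\widehat\mu(a)\ \pm\ z_\alpha\,\frac{\{\sum_iw_i^2K_h(A_i-a)^2\,\widehat\varepsilon_i^{\,2}\}^{1/2}}{\sum_iw_iK_h(A_i-a)}$$
*satisfies $\int_I|\mathrm{CP}_n(a)-(1-\alpha)|\,da\to0$.*

No rate is required of the residuals. Residuals from cell means on a slowly refined grid qualify.

## 4 Numerical illustration

Take a homoskedastic outcome and a uniform dose with mean zero and variance one, so that $\kappa(a)=(1+a^2)/\sqrt3$. Table 1 evaluates the formula of Theorem 3.3. Its entries are limits, not simulation results.

| Setting | Efron | Bayesian | Half-sampling |
|---|---|---|---|
| Randomized dose, $a=0$ | 91.0% | 78.6% | 95% |
| Randomized dose, $a=\pm1.5$ | 88.1% | 50.4% | 95% |
| Strong confounding, $E[w^{*2}\mid A=a]\to\infty$ | 86.5% | 0% | 95% |

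*Table 1: Coverage of nominal 95% intervals as $n\to\infty$ and then $p\to\infty$. The limit in the last row is taken after these two.*

Under strong confounding, the bootstrap registers mainly whether a unit was drawn, and hardly how often. Efron's bootstrap then retains only the fraction $1/(e-1)\approx0.582$ of the variance. The Bayesian bootstrap never removes a unit and retains almost none.

## 5 Discussion

The hidden penalty (3) makes the DCOWs stable and nearly efficient without tuning. It also makes them respond too weakly to resampling. Half-sampling corrects this at no extra computational cost, and Theorem 3.5 avoids resampling altogether.

The results have several limitations. The sample size tends to infinity before the dimension does, and we have not computed $C$ or $p_0$. Table 1 therefore makes no claim about a particular data set. The covariates are continuous and bounded. The results for the ADRF are averaged over doses and need the smoothness condition in (A4), although Theorem 3.1 does not. We do not know whether the factor $\log p$ can be removed.

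## Appendix: Regularity conditions

Fix $B\ge3$.

**(A1)** The dimension satisfies $p\ge13$. The density $f$ of $X$ is continuous on $[0,1]^p$, with $B^{-p}\le f\le B^p$. The support $\mathcal A$ of $A$ lies in $[-B,B]$. The law of $Z$ has density $1/w^*$ with respect to $\Pi$, where $w^*$ is continuous and $B^{-1}\le w^*\le B$.

**(A2)** With probability tending to one, $n^{-1}\sum_i\exp(M_i/B)\le B$.

**(A3)** The multipliers are exchangeable. The empirical distribution of the pairs $(M_i,\mathbb 1(M_i>0))$ converges weakly in probability to the law of $(M_0,\mathbb 1(M_0>0))$.

**(A4)** The following hold.

- The set $\mathcal A$ is an interval, and $I$ is a nondegenerate compact interval in its interior.
- The density $f_A$ is Lipschitz on $\mathcal A$, $\sigma^2$ is continuous, and both take values in $[B^{-1},B]$. The moment $E[|\varepsilon|^3\mid Z]$ is bounded.
- The kernel $K$ is a symmetric $C^2$ probability density supported in $[-1,1]$. Also $nh^3\to\infty$ and $nh^5\to0$.
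- The regression has the form
$$\mu(x,a)=\mu_0(a)+\int_{\mathcal X}\|x-y\|\,\gamma(y,a)\,dy,\qquad\int_{\mathcal X}\gamma(y,a)\,dy=0,\tag{7}$$
where $\mu_0$, $\gamma$ and their first two derivatives in $a$ are bounded and continuous in $a$.

The three resampling schemes satisfy (A2) and (A3). Condition (7) is a source condition for the energy kernel. Functions of this form are uniformly dense in the continuous functions.

# Supplementary Material

## A Additional theoretical results

### A.1 Preliminaries

Unless stated otherwise, $M$ is a deterministic sequence of arrays satisfying the inequality in (A2). Thus $n^{-1}\sum_i(1+M_i)^k\le C^kk!$ for all $k\ge1$. An asymptotic bound valid along every such sequence holds uniformly, and hence for random multipliers. Throughout, $n$ is large and $s_1,\dots,s_n$ are independent random signs, independent of everything else.

**Norms.** The kernels $k_{F_X}$, $k_{F_A}$, their product $k$, and $k^M$ define Hilbert norms on signed measures. We denote them by $\|\cdot\|_X$, $|\cdot|_A$, $\|\cdot\|$ and $\|\cdot\|_M$. For example,
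$$\|\nu\|_X^2=\nu(1)^2+\mathcal E\{\nu-\nu(1)F_X\}.$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, so that $\|\nu\|=\sup\{\nu(u):\|u\|_{\mathcal H}\le1\}$.

Let $\omega(\xi)=\Gamma(\frac{p+1}2)\pi^{-(p+1)/2}\|\xi\|^{-p-1}$. Lemma 1 of Székely et al. (2007) states that $\int(1-\cos\xi^\top x)\,\omega(\xi)\,d\xi=\|x\|$. For a measure $\nu$ on $\mathcal X\times\mathcal A$, let $\widehat\nu(\xi)=\int e^{\mathrm i\xi^\top x}\nu(dx,\cdot)$, which is a measure on $\mathcal A$. Then
$$\|\nu\|^2=|\widehat\nu(0)|_A^2+\int|\widehat\nu(\xi)-\widehat f(\xi)\widehat\nu(0)|_A^2\,\omega(\xi)\,d\xi.\tag{S.1}$$
This vanishes only for $\nu=0$, so $\mathcal H$ is dense in $C(\mathcal X\times\mathcal A)$.

Changing the center of $k_G$ from $G$ to $G'$ changes its norm by a relative amount at most $\mathcal E(G-G')^{1/2}$. Inequalities between kernels pass to tensor products. Therefore
$$\|\nu\|_M=\{1+O_p(n^{-1/2})\}\,\|\nu\|\quad\text{uniformly in }\nu.\tag{S.2}$$

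Put $\Xi=nF_X^M\otimes(F_A^M-F_A)$. For any weights $v$, the imbalance is
$$\nu_v=\sum_iv_i\delta_{Z_i}-n\Pi^M=\sum_i\delta_{X_i}\otimes(v_i\delta_{A_i}-M_iF_A)-\Xi.$$
Since $\int k^M(z,\cdot)\,d\Pi^M=1$,
$$\|\nu_v\|_M^2=n^2\mathcal D^M(v)+\Big(\sum_iv_i-n\Big)^2.\tag{S.3}$$

**Scales.** Let $N(R)=(2\pi)^{-p}\operatorname{vol}\{\xi:\|\xi\|\le R\}$, and define $\omega_p$ by $\int_{\|\xi\|>R}\omega=\omega_p/R$. Define $R(x)$, $\tau(x)$ and $\Lambda$ by
$$N\{R(x)\}=nf(x),\qquad\tau(x)=\omega_p/R(x),\qquad\Lambda=n^{1-1/p}.$$
By Stirling's formula, $\omega_p$ and $R/N(R)^{1/p}$ both lie between absolute multiples of $\sqrt p$. Hence $cn^{-1/p}\le\tau\le Cn^{-1/p}$.

### A.2 The limiting rule

Checking the cases $\Omega>0$ and $\Omega=0$ in (4) gives
$$(v-\Omega)(\Omega-\beta m)\ge(v-\Omega)\,\theta\qquad\text{for }v\ge0,\text{ with }v=0\text{ if }m=0.\tag{S.4}$$

**Lemma A.1.** *Suppose $EM_0=1$ and $EM_0^2\le C$. Then $|\theta|\le C$, and $\theta$ is a $C$-Lipschitz function of $(w^*,\beta)$. Moreover,*
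$$0\le\operatorname{Var}\Omega(M_0;z)-w^*(z)^2(1/q-1)\le\beta(a)^2(EM_0^2-1/q).$$
*The upper bound is an equality if $\beta M_0+(w^*-\beta)/q\ge0$ on $\{M_0>0\}$.*

*Proof.* Let $S=\mathbb 1(M_0>0)$. By Cauchy–Schwarz, $q\ge1/EM_0^2$. We have $\theta\le w^*/q$. If $\theta<0$, then $w^*\le E(M_0+\theta)_+\le EM_0^2/(4|\theta|)$. Thus $|\theta|\le C$.

The function $t\mapsto E[S(\beta M_0+t)_+]$ is convex, and it is 1-Lipschitz in $\beta$. Its slope at $\theta$ is at least $P(\Omega>0)\ge w^{*2}/E\Omega^2\ge c$. This proves the Lipschitz claim.

Consider the convex set of nonnegative variables that have mean $w^*$ and vanish on $\{S=0\}$. By (S.4), $\Omega$ is the $L^2$ projection of $\beta M_0$ onto this set. Likewise, $w^*S/q$ is the projection of $\beta S/q$. Projections are contractions, so
$$E(\Omega-w^*S/q)^2\le\beta^2E(M_0-S/q)^2=\beta^2(EM_0^2-1/q).$$
Under the stated condition, $\Omega-w^*S/q=\beta(M_0-S/q)$, which gives equality. Finally, $\Omega-w^*S/q$ has mean zero and is orthogonal to $S$. ∎

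Put
$$\mathbf c_i^\circ=W_i^\circ\delta_{A_i}-M_iF_A,\qquad J=\sum_iE\,\tau(X_i)|\mathbf c_i^\circ|_A^2.$$
Lemma A.1 gives $W_i^\circ\le C(1+M_i)$, so $J\le C\Lambda$.

More generally, call the measures $\mathbf c_i=b_i\delta_{A_i}-b_i'F_A$ *centered* if the triples $(Z_i,b_i,b_i')$ are independent, $|b_i|+|b_i'|\le C(1+M_i)$, and $\sum_iE[\mathbf c_i\mid X_i=x]=0$ for all $x$. The $\mathbf c_i^\circ$ are centered because $\sum_i\Omega_n(M_i;z)=nw^*(z)$.

If the $\mathbf c_i$ are centered and $\Psi(x)$ are linear maps into a Hilbert space, then $\sum_i\Psi(X_i)\mathbf c_i$ has mean zero and independent terms. Hence
$$E\Big\|\sum_i\Psi(X_i)\mathbf c_i\Big\|^2\le\sum_iE\|\Psi(X_i)\mathbf c_i\|^2.\tag{S.5}$$

### A.3 An upper bound on the criterion

We first show that the low frequencies of sampling noise can be cancelled by a small bounded density. For a measure on $\mathcal X$, let
$$d_\eta(\nu)=\inf_{\|\gamma\|_\infty\le\eta}\|\nu-n\gamma F_X\|_X.$$

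**Lemma A.2.** *Let $n^{-0.31}\le\eta\le1$ and $T=(p/\eta)^3$. There are signed densities $\phi_x$ on $\mathcal X$, each with integral one, for which the following hold uniformly in $\eta$.*

*(a) We have $\|\delta_x-\phi_x\|_X^2\le(CT)^{1/p}\tau(x)$ outside a set of $F_X$-measure $o(1)$. On that set the left side is $O\{(T/n)^{1/p}\}$.*

*(b) If the pairs $(X_i,b_i)$ are independent and $|b_i|\le1+M_i$, then*
$$E\,d_\eta\Big(\sum_is_ib_i\phi_{X_i}\Big)^2\le C(\eta/p)^2\Lambda.$$

*Proof.* **Step 1: construction.** Let $\bar f$ be $f$ rounded down to a power of two, and define $r(x)$ by $N\{r(x)\}=n\bar f(x)/T$. Let $L$ be the smallest integer power of two with $L\min r\ge p^5$. Then $L\le Cp^5(T/n)^{1/p}\to0$. Since $N(p^5)\ge1$,
$$T\le nL^p\min f\le nL^p\max f\le(Cp^5)^pT.\tag{S.6}$$

Let $\Theta$ be a random vector with characteristic function $\prod_j(1-2|y_j|/L)_+$. Its coordinates have Fejér densities, so $P(|\Theta_j|>t)\le3/(Lt)$. Thus $P(\|\Theta\|>r/p)\le3p^{-5/2}$ for each value $r$ of $r(x)$.

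Let $\psi_r$ be the radial function that equals one up to radius $r$, vanishes beyond $(1+1/p)r$, and is linear between. Define $\phi^r$ by
$$\widehat{\phi^r}(\xi)=E\psi_r(\xi+\Theta)\big/E\psi_r(\Theta).$$
The denominator is at least $1/2$. The function $\phi^r$ has integral one and is supported in $[-L/2,L/2]^p$. Both $\|\phi^r\|_\infty$ and $\|\phi^r\|_2^2$ are at most $CN(r)$.

Everywhere, $|1-\widehat{\phi^r}|\le1$. For $\|\xi\|\le(1-1/p)r$, we have $\psi_r(\xi+\Theta)=\psi_r(\Theta)$ unless $\|\Theta\|>r/p$. As $\psi_r$ is $(p/r)$-Lipschitz, $|1-\widehat{\phi^r}(\xi)|\le6p^{-3/2}\|\xi\|/r$ in that range. Integrating against $\omega$ gives
$$\mathcal E(\delta_0-\phi^r)\le(1+C/p)\,\omega_p/r.$$

If $x$ is at distance at least $L/2$ from the boundary of $\mathcal X$, put $\phi_x=\phi^{r(x)}(\cdot-x)$. Otherwise let $\phi_x$ be uniform on the dyadic cube of side $L$ containing $x$. Since $\omega_p/r(x)\le(2T)^{1/p}\tau(x)$, part (a) follows.

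**Step 2: the smoothed noise is rarely large.** Let $\zeta=\sum_is_ib_i\phi_{X_i}$. By uniform continuity, $\bar f(x)$ takes at most three values among the $x$ with $\phi_x(y)\ne0$, all comparable to $f(y)$. Hence
$$|\phi_x(y)|\le Cnf(y)/T,\qquad\int\phi_x(y)^2f(x)\,dx\le Cnf(y)^2/T.$$
The moment form of Bernstein's inequality gives
$$P\{|\zeta(y)|>t\,nf(y)\}\le2\exp\{-cT\min(t,t^2)\}.$$

Let $\chi=\zeta\,\mathbb 1(|\zeta|>\eta nf/2)$. The part $\zeta-\chi$ can be cancelled using half of the allowance $\eta$. For a dyadic cube $Q$ of side $L$, let $\chi_Q=\chi\mathbb 1_Q$. By Hölder's inequality, the tail bound and (S.6),
$$\vartheta:=\max_QE\|\chi_Q\|_1^4\le(Cp^5)^{4p}\,T^4\exp(-cp^3/\eta).\tag{S.7}$$

**Step 3: the remainder is cancelled at coarser scales.** Sort the cubes of side $L$ into $2^p$ classes by the parities of their coordinates. Two cubes in one class are reached by disjoint sets of observations. Given all $(X_i,b_i)$, the $\chi_Q$ in a class are therefore independent and symmetric. Fix a class, and set $\chi_Q=0$ outside it.

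Call a dyadic cube of side $2^lL$ a level-$l$ cube. Let $U_Q$ be its uniform distribution and $Q^+$ its parent, with $U_{Q^+}=0$ for $Q=\mathcal X$. At level zero put $S_Q=\int\chi_Q$. At level $l$ put
$$S_Q'=S_Q\mathbb 1(|S_Q|>t_l),\qquad t_l=2^{-p-l-2}\,\eta n\,(2^lL)^p\min f.$$
For a cube at the next level, let $S_Q$ be the sum of $S'$ over its children. Telescoping gives
$$\sum_Q\chi_Q=\sum_{\text{level }0}(\chi_Q-S_QU_Q)+\sum_{\text{all levels}}(S_Q-S_Q')U_Q+\sum_{\text{all levels}}S_Q'(U_Q-U_{Q^+}).$$
The middle sum has density at most $2^{-p-1}\eta nf$ in absolute value. Summed over classes, it can be cancelled using the other half of the allowance.

A measure of mass zero and total variation $t$ on a cube of side $\ell$ has squared norm at most $\sqrt p\,\ell t^2$. Also $\|U_{\mathcal X}\|_X^2\le C\sqrt p$. Terms at a common level are conditionally independent and symmetric, and so are orthogonal in expectation. The first sum thus has expected squared norm at most $C\sqrt p\,L^{1-p}\vartheta^{1/2}$.

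The even moments of a sum of independent symmetric variables increase with those of its terms. By induction, the even moments of $S_Q$ are conditionally at most those of the untruncated sum of the $2^{lp}$ level-zero masses in $Q$. Hence $ES_Q^4\le3\cdot2^{2lp}\vartheta$. By (S.6),
$$E(S_Q')^2\le ES_Q^4/t_l^2\le C4^{p+l}\vartheta.$$
Level $l$ of the last sum therefore has expected squared norm at most $C\sqrt p\,4^pL^{1-p}2^{l(3-p)}\vartheta$.

Apply Minkowski's inequality over levels and classes, and use $L^{-p}\le n$ and (S.7). We obtain
$$E\,d_\eta(\zeta)^2\le C^pnL(\vartheta^{1/2}+\vartheta)\le p^{Cp}\,T^5e^{-cp^3/\eta}\Lambda\le C(\eta/p)^2\Lambda.\qquad∎$$

For a measure on $\mathcal X\times\mathcal A$, let $d(\nu)=\inf_{\|\gamma\|_\infty\le p^{-2}}\|\nu-n\gamma\Pi\|$. Then, for $u\in\mathcal H$,
$$|\nu(u)|\le d(\nu)\|u\|_{\mathcal H}+p^{-2}n\,\Pi|u|.\tag{S.8}$$

**Lemma A.3.** *If the $\mathbf c_i$ are centered, then*
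$$E\,d\Big(\sum_i\delta_{X_i}\otimes\mathbf c_i\Big)^2\le\sum_iE\,\tau(X_i)|\mathbf c_i|_A^2+C\Lambda\frac{\log p}p.$$
*Moreover, $d(\Xi)=o_p(\Lambda^{1/2})$.*

*Proof.* By Mercer's theorem, $k_{F_A}(a,a')=\sum_je_j(a)e_j(a')$, where $F_A(e_je_l)=\lambda_j\mathbb 1(j=l)$, the $\lambda_j$ decrease, and $\|e_j\|_\infty\le C$. Since $|\delta_a-\delta_{a'}|_A^2=2|a-a'|$, rounding $A$ to $j$ grid points shows that $\sum_{l>j}\lambda_l\le C/j$. Hence $\lambda_j\le Cj^{-2}$.

A measure $\nu$ has coordinates $\nu^{(j)}=\int e_j(a)\,\nu(\cdot,da)$, and $\|\nu\|^2=\sum_j\|\nu^{(j)}\|_X^2$. For the measure in the lemma, $\nu^{(j)}=\sum_ic_{ij}\delta_{X_i}$ with $c_{ij}=\mathbf c_i(e_j)$. These coefficients satisfy
$$|c_{ij}|\le C(1+M_i),\qquad E[c_{ij}^2\mid X_i]\le C(1+M_i)^2\lambda_j,\qquad\sum_jc_{ij}^2=|\mathbf c_i|_A^2.$$

Let $\lambda_*=n^{-2/p}/\log n$. By (S.5), the coordinates with $\lambda_j<\lambda_*$ contribute $O(n\lambda_*^{1/2})=o(\Lambda)$.

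For each other coordinate, apply Lemma A.2 with $\eta_j=c\,p^{-2}\lambda_j^2$, where $c$ is small. This exceeds $n^{-0.31}$ because $p\ge13$. Write
$$\nu^{(j)}=\sum_ic_{ij}(\delta_{X_i}-\phi^{(j)}_{X_i})+\sum_ic_{ij}\phi^{(j)}_{X_i}.$$
By (S.5) and Lemma A.2(a), the first parts have total expected squared norm at most
$$\sum_iE\,\tau(X_i)|\mathbf c_i|_A^2+C\Lambda\sum_j\lambda_j\{(CT_j)^{1/p}-1\}+o(\Lambda)\sum_j\lambda_jT_j^{1/p}.$$
Here $T_j=Cp^9\lambda_j^{-6}$, so $\lambda_jT_j^{1/p}\le C\lambda_j^{7/13}$ and the last series is bounded. The inequality $e^t-1\le te^t$ shows that the middle series is at most $C(\log p)/p$.

Each second part has mean zero. The function $d_\eta^2$ is convex, and $d_{t\eta}(t\nu)=t\,d_\eta(\nu)$. Symmetrization and Lemma A.2(b) therefore give random functions $|\gamma_j|\le C\eta_j$ such that $n\gamma_jF_X$ approximates the second part with expected squared error at most $C(\eta_j/p)^2\Lambda$.

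The function $\gamma(x,a)=\sum_j\gamma_j(x)e_j(a)/\lambda_j$ is bounded by $p^{-2}$ if $c$ is small. The measure $\gamma\Pi$ has coordinates $\gamma_jF_X$. Minkowski's inequality proves the first claim.

For the second claim, $\Xi$ differs by $O_p(1)$ in norm from $nF_X\otimes(F_A^M-F_A)$. The coordinates of the latter with $\lambda_j<\lambda_*$ again contribute $o_p(\Lambda)$. The others are matched exactly by
$$\gamma(a)=\sum_{\lambda_j\ge\lambda_*}(F_A^M-F_A)(e_j)\,e_j(a)/\lambda_j,$$
and $E\|\gamma\|_\infty=O(n^{-1/2}/\lambda_*)=o(1)$. ∎

We now pass from bounded densities to weights on the sample. Write $t_-=\max(-t,0)$.

**Lemma A.4.** *There is a random variable $\Delta\ge0$ with $E\Delta\le C\Lambda^{1/2}$ such that, for $\varphi(t)=|t|$ or $\varphi(t)=t_-$ and all $u\in\mathcal H$,*
$$n\,\Pi\varphi(u)\le\sum_iW_i^\circ\varphi\{u(Z_i)\}+2p^{-2}n\,\Pi|u|+\Delta\|u\|_{\mathcal H}.$$

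*Proof.* We use the contraction inequality of Meir and Zhang (2003). For real functions $g_0,\dots,g_n$ on any set and a 1-Lipschitz $\varphi$, it states that
$$E\sup\Big\{g_0+\sum_is_i\varphi(g_i)\Big\}\le E\sup\Big\{g_0+\sum_is_ig_i\Big\}.$$
The sum in the lemma has mean $n\Pi\varphi(u)$. By symmetrization, contraction and (S.8), the smallest admissible $\Delta$ for either $\varphi$ has expectation at most
$$2E\sup_{\|u\|_{\mathcal H}\le1}\Big\{\sum_is_iW_i^\circ u(Z_i)-p^{-2}n\,\Pi|u|\Big\}\le2E\,d\Big(\sum_is_iW_i^\circ\delta_{Z_i}\Big).$$
Lemma A.3 bounds this by $C\Lambda^{1/2}$. ∎

**Lemma A.5.** *Let $H=d(\sum_i\delta_{X_i}\otimes\mathbf c_i^\circ)$. Then $EH^2\le J+C\Lambda(\log p)/p$ and*
$$\|\nu_W\|\le H+4p^{-2}\Delta+o_p(\Lambda^{1/2}).$$

*Proof.* The first claim is Lemma A.3. For the second, consider weights with $|v_i-W_i^\circ|\le4p^{-2}W_i^\circ$. They are nonnegative and vanish when $M_i=0$. The minimax theorem, Lemma A.4 and (S.8) give
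$$\begin{aligned}\min_v\|\nu_v\|&=\sup_{\|u\|_{\mathcal H}\le1}\Big\{\nu_{W^\circ}(u)-4p^{-2}\sum_iW_i^\circ|u(Z_i)|\Big\}\\&\le\sup_{\|u\|_{\mathcal H}\le1}\{\nu_{W^\circ}(u)-2p^{-2}n\,\Pi|u|\}+4p^{-2}\Delta\\&\le H+d(\Xi)+4p^{-2}\Delta.\end{aligned}$$
The minimizer satisfies $|\sum_iv_i-n|\le\|\nu_v\|=o_p(n)$. Rescaling it to have sum $n$ makes it feasible and multiplies $\mathcal D^M$ by $1+o_p(1)$. The claim follows from (S.2), (S.3) and the optimality of $W$. ∎

### A.4 A matching lower bound

Put $D_i=W_i-W_i^\circ$.

**Lemma A.6.** *There is a random variable $U\ge0$ with $EU\le J+C\Lambda/p$ such that*
$$\|\nu_W\|^2\ge c\,n^{-1/p}\sum_iD_i^2+2J-U-o_p(\Lambda).$$

*Proof.* **Step 1: discarding low frequencies.** Let $t_0=4\pi B^2n^{2/p}$ and
$$g(x)=\frac1{2\sqrt\pi}\int_{t_0}^\infty e^{-t\|x\|^2}t^{-3/2}\,dt.$$
Then
$$0\le g\le g(0)=\frac{n^{-1/p}}{2\pi B},\qquad nB^p\|g\|_1\le2^{-p}g(0).\tag{S.9}$$
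Also $0\le(2\pi)^{-p}\widehat g\le\omega$, since extending the integral for $(2\pi)^{-p}\widehat g$ to all $t>0$ gives exactly $\omega$. Define
$$\omega'=\max\{\omega\,\mathbb 1(\|\xi\|>\min R),\ (2\pi)^{-p}\widehat g\}\le\omega.$$
It satisfies $\int\omega'=O(n^{-1/p})$ and $\sup\omega'=O(n^{-1-1/p})$. Let $\|\cdot\|_*$ be the $L^2(\omega')$ norm of a measure-valued function, computed with $|\cdot|_A$.

Put $\mathbf c_i=\mathbf c_i^\circ+D_i\delta_{A_i}$ and
$$\Psi(\xi)=\sum_ie^{\mathrm i\xi^\top X_i}\mathbf c_i,\qquad\Psi_0(\xi)=\sum_ie^{\mathrm i\xi^\top X_i}\,\mathbb 1\{\|\xi\|>R(X_i)\}\,\mathbf c_i^\circ.$$
Then $\Psi=\widehat\nu_W+\widehat\Xi$. By (S.1), $\|\widehat\nu_W\|_*\le\{1+o(1)\}\|\nu_W\|$. Since $f\in L^2$,
$$\|\widehat\Xi\|_*^2=O_p(n)\int|\widehat{F_X^M}|^2\omega'=O_p\Big(n\sup\omega'+\int\omega'\Big)=o_p(1).$$
Using Lemma A.5, we obtain
$$\|\nu_W\|^2+o_p(\Lambda)\ \ge\ \|\Psi\|_*^2=\|\Psi-\Psi_0\|_*^2+2\langle\Psi,\Psi_0\rangle_*-\|\Psi_0\|_*^2.\tag{S.10}$$
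By (S.5), $E\|\Psi_0\|_*^2\le J$.

**Step 2: the quadratic term.** We have
$$\Psi-\Psi_0=\sum_ie^{\mathrm i\xi^\top X_i}D_i\delta_{A_i}+\sum_ie^{\mathrm i\xi^\top X_i}\,\mathbb 1\{\|\xi\|\le R(X_i)\}\,\mathbf c_i^\circ.$$
Let $U_1$ be the squared norm of the second sum with weight $(2\pi)^{-p}\widehat g$. Since $\widehat g\le\|g\|_1$ and $N\{R(x)\}\le nB^p$, (S.5) and (S.9) give $EU_1\le C2^{-p}\Lambda$.

The norm $|\cdot|_A$ dominates total mass, so
$$\|\Psi-\Psi_0\|_*^2\ge\tfrac12\sum_{i,j}D_iD_j\,g(X_i-X_j)-U_1.$$
Nonnegativity of the weights gives $(D_j)_-\le W_j^\circ$. With $\zeta_i=\sum_{j\ne i}g(X_i-X_j)W_j^\circ$, the double sum is therefore at least
$$g(0)\sum_iD_i^2-2\sum_i|D_i|\zeta_i\ \ge\ \frac{g(0)}2\sum_iD_i^2-\frac2{g(0)}\sum_i\zeta_i^2.$$
Conditionally on $X_i$, (S.9) bounds the squared mean and the variance of $\zeta_i$ by $C2^{-p}g(0)^2$. Thus, for some $U_2\ge0$,
$$\|\Psi-\Psi_0\|_*^2\ge\frac{g(0)}4\sum_iD_i^2-U_2,\qquad EU_2\le C2^{-p}\Lambda.\tag{S.11}$$

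**Step 3: interactions between units.** Let $G_R(y)=\int_{\|\xi\|>R}\cos(\xi^\top y)\,\omega(\xi)\,d\xi$. Then
$$\langle\Psi,\Psi_0\rangle_*=\sum_i\big\langle\mathbf c_i,\ \tau(X_i)\mathbf c_i^\circ+\mathbf r_i\big\rangle_A,\qquad\mathbf r_i=\sum_{j\ne i}G_{R(X_j)}(X_i-X_j)\,\mathbf c_j^\circ.$$
Plancherel's identity and polar coordinates give
$$\|G_R\|_2^2=\frac{(\omega_p/R)^2}{p(p+2)N(R)}.$$
The probability density $G_R^2/\|G_R\|_2^2$ concentrates at the origin as $R\to\infty$. By continuity of $f$,
$$n\int G_{R(y)}(x-y)^2f(x)\,dx\le C\tau(y)^2/p^2\quad\text{uniformly in }y.$$

Condition on $X_i$, restore the missing term $j=i$ with an independent copy, and apply (S.5). This yields $E|\mathbf r_i|_A^2\le Cn^{-2/p}/p^2$. Since $|\mathbf c_i|_A\le|\mathbf c_i^\circ|_A+C|D_i|$, Cauchy–Schwarz gives a $U_3\ge0$ with
$$2\Big|\sum_i\langle\mathbf c_i,\mathbf r_i\rangle_A\Big|\le\frac{g(0)}8\sum_iD_i^2+U_3,\qquad EU_3\le C\Lambda/p.\tag{S.12}$$

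**Step 4: the diagonal.** We have $\langle\delta_{A_i},\mathbf c_i^\circ\rangle_A=W_i^\circ/\beta(A_i)-M_i$. By (S.4),
$$\sum_i\tau(X_i)\langle\mathbf c_i,\mathbf c_i^\circ\rangle_A\ \ge\ \sum_i\tau(X_i)|\mathbf c_i^\circ|_A^2+\sum_iD_i\,\frac{\tau(X_i)\theta_n(Z_i)}{\beta(A_i)}.$$
The first sum on the right is $J+o_p(\Lambda)$ by Chebyshev's inequality.

For the second, Lemma A.1 shows that the functions $n^{1/p}\tau\theta_n/\beta$ are uniformly bounded and equicontinuous. They can therefore be approximated uniformly, to any accuracy, by finitely many elements of $\mathcal H$. The measure $n^{-1}\sum_iD_i\delta_{Z_i}=(\nu_W-\nu_{W^\circ})/n$ has total variation $O_p(1)$. Its norm is $o_p(1)$ by Lemma A.5 and (S.5). So the second sum is $o_p(\Lambda)$.

Combine these facts with (S.10)–(S.12), and take $U=\|\Psi_0\|_*^2+U_2+U_3$. ∎

### A.5 Balance of the outcome regression

**Lemma A.7.** *Assume (A4), and let $a$ be uniform on $I$ and independent of the data. Let $\psi_a(x,t)=K_h(t-a)m_a(x,t)$, where $m_a$ has the form (7) with bounds uniform in $a$. Then*
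$$\nu_W(\psi_a)/n=o_p\{(nh)^{-1/2}\}.$$
*Here $K$ may be any $C^2$ function supported in $[-1,1]$.*

*Proof.* Let $u=\int k^M(\cdot,z)\,d\nu_W(z)$. By (S.2) and Lemma A.5, $\|u\|_{\mathcal H}=O_p(\Lambda^{1/2})$. Also $\Pi^Mu=\nu_W(1)=0$.

The optimality conditions give an $\ell$ such that $u(Z_i)\ge\ell$ when $M_i>0$, with equality when $W_i>0$. Since $n\ell=\nu_W(u)=\|\nu_W\|_M^2$, we have $\ell\ge0$. Thus $\sum_iW_i^\circ u(Z_i)_-=0$, and Lemma A.4 gives
$$\Pi u_-\le2p^{-2}\Pi|u|+O_p(\Lambda/n).$$

Next, $n(\Pi^M-\Pi)=\Xi+\sum_iM_i(\delta_{X_i}-F_X)\otimes F_A$. Symmetrization and Lemma A.3, with $\mathbf c_i=2s_iM_iF_A$, show that $d$ of the last sum is $O_p(\Lambda^{1/2})$. By (S.8),
$$|\Pi u|=|(\Pi^M-\Pi)u|\le2p^{-2}\Pi|u|+O_p(\Lambda/n).$$
As $|u|=u+2u_-$, we conclude that $\Pi|u|=O_p(n^{-1/p})$.

By (7), $m_a(\cdot,t)=\int k_{F_X}(\cdot,y)\widetilde\gamma(y,t)\,dy$, where $\widetilde\gamma=-\gamma+F_X\{m_a(\cdot,t)\}f$. Similarly, every $C^2$ function $b$ supported in the interior of $\mathcal A$ satisfies
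$$b=\int k_{F_A}(\cdot,t)\{-b''(t)/2+F_A(b)f_A(t)\}\,dt.$$
Apply this to $b(t)=K_h(t-a)\widetilde\gamma(y,t)$. We find that $\psi_a=\int k(\cdot,z)\,d\pi_a(z)$, where $\pi_a$ has Lebesgue density $O\{1+h^{-3}\mathbb 1(|t-a|\le h)\}$.

In particular, $\|\pi_a\|^2=\pi_a(\psi_a)=O(h^{-3})$. By (S.2) and polarization,
$$\nu_W(\psi_a)=\langle\nu_W,\pi_a\rangle=\pi_a(u)+O_p(n^{-1/2}\Lambda^{1/2}h^{-3/2}).$$
Finally, $\int_I|\pi_a(u)|\,da=O(h^{-2})\,\Pi|u|$. Hence $\nu_W(\psi_a)/n=O_p\{(nh^2)^{-1}\}$, which suffices because $nh^3\to\infty$. ∎

## B Technical Proofs

**Proof of Theorem 3.1.** Lemmas A.5 and A.6 give $\sum_iD_i^2=O_p(n)$, and hence $\sum_iW_i^2=O_p(n)$.

By Markov's inequality, $P(\Delta>p\Lambda^{1/2})\le C/p$. Let $U'=(H+4\Lambda^{1/2}/p)^2+U\ge0$. Then $EU'\le2J+C\Lambda(\log p)/p$. The two lemmas give events $\mathcal B_n$ with $P(\mathcal B_n^c)\le C/p+o(1)$ on which
$$c\Lambda\,\frac1n\sum_iD_i^2\le U'-2J+o(\Lambda),$$
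where the last term is deterministic. Since $U'\ge0$,
$$E[(U'-2J)\mathbb 1_{\mathcal B_n}]\le EU'-2J+2J\,P(\mathcal B_n^c)\le\{C(\log p)/p+o(1)\}\Lambda.$$
Dividing by $c\Lambda$ and adding $P(\mathcal B_n^c)$ proves the theorem. ∎

**Proof of Theorem 3.2.** Lemma A.7 with $m_a=1$ gives
$$n^{-1}\sum_iW_iK_h(A_i-a)=f_A(a)+o_p(1).$$

Now take $m_a(x,t)=\mu(x,t)-\mu(a)$. By (7) and $\|F_X^M-F_X\|_X=O_p(n^{-1/2})$, we have $\sup_t|F_X^M\mu(\cdot,t)-\mu(t)|=O_p(n^{-1/2})$. The usual kernel bias and variance calculation then gives
$$\Pi^M\psi_a=O_p\{n^{-1/2}+h^2+(h/n)^{1/2}\}=o_p\{(nh)^{-1/2}\}.$$
Lemma A.7 therefore yields
$$\widehat\mu^M(a)-\mu(a)=\frac{\sum_iW_iK_h(A_i-a)\varepsilon_i}{\sum_iW_iK_h(A_i-a)}+o_p\{(nh)^{-1/2}\}.\tag{S.13}$$

For weights $v$ determined by the $Z_i$ and $M$, averaging over $a$ and the errors gives
$$E[\mathbb G_n(v)^2\mid Z_1,\dots,Z_n,M]\le Cn^{-1}\sum_iv_i^2.$$
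Thus $\mathbb G_n(W)=O_p(1)$ and $r_n=\mathbb G_n(W-W^\circ)+o_p(1)$. Jensen's inequality and Theorem 3.1 give the bound.

For local linear regression, apply Lemma A.7 to the kernels $t^jK(t)$, $j\le2$, and subtract $\mu'(a)(t-a)$ from $m_a$. The scaled design matrix tends to $f_A(a)\operatorname{diag}(1,\int t^2K)$. Both scores are $O_p\{(nh)^{-1/2}\}$, so the intercept has the same expansion. ∎

**Proof of Theorem 3.3.** We first treat the leading terms at a fixed $a$. Lyapunov's theorem shows that $\mathbb G_n(w^*)$ tends to $N(0,\Sigma(a))$.

By (A2), (A3) and the slope bound in Lemma A.1, $\theta_n\to\theta$ uniformly in probability. Hence
$$n^{-1}\sum_i\{\Omega_n(M_i;z)-w^*(z)\}^2\to\operatorname{Var}\Omega(M_0;z)$$
uniformly in $z$, in probability.

Compute $\mathbb G_n(W^\circ-w^*)$ for two independent multiplier vectors on the same data. Given both vectors, the pair is a sum of independent centered terms satisfying Lyapunov's condition. Each variance tends to $\rho(a)\Sigma(a)$. The covariance tends to zero: at each $z$ the two arrays $\Omega_n-w^*$ sum to zero, so by exchangeability their average product has mean zero and variance $O(1/n)$.

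The pair therefore converges to two independent $N(0,\rho\Sigma)$ variables. It follows that the conditional distribution function of $\mathbb G_n(W^\circ-w^*)$ given the data has vanishing variance. Thus it converges in probability to that of $N(0,\rho\Sigma)$ at continuity points.

Now let $a$ be uniform on $I$. Theorem 3.2, applied to $M$ and to $M\equiv1$, gives
$$\sqrt{nh}\,(\widehat\mu-\mu)=\mathbb G_n(w^*)+r,\qquad\sqrt{nh}\,(\widehat\mu^M-\widehat\mu)=\mathbb G_n(W^\circ-w^*)+r^*.$$
With $\delta=\{(\log p)/p\}^{1/4}$, we have $\limsup_nE\min(1,r^2+r^{*2})\le C\delta^4$. We may assume $\delta<\alpha/4$, since otherwise the theorem is trivial.

Two applications of Markov's inequality show that, outside an event of probability $C\delta+o(1)$,
$$|r|\le\delta,\qquad P(|r^*|>\delta\mid\text{data},a)\le\delta.$$
There the two bootstrap quantiles lie within $C\delta+o_p(1)$ of $\pm z_\alpha\sqrt{\rho\Sigma}$. Since $c\le\Sigma\le C$ and $\rho\le C$, the coverage event differs from $\{|\mathbb G_n(w^*)|\le z_\alpha\sqrt{\rho\Sigma}\}$ with probability at most $C\delta+o(1)$. At each $a$, the latter event has limiting probability $2\Phi(z_\alpha\sqrt{\rho(a)})-1$. Dominated convergence completes the proof. ∎

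**Proof of Corollary 3.4.** Cauchy–Schwarz gives $1\le q\,EM_0^2=2q$, with equality only if $M_0$ takes the values $0$ and $2$. Parts (a) and (b) follow by inserting Lemma A.1 in (5). For Efron's bootstrap, the smallest positive value of $M_0$ is one, which gives the condition $w^*\ge\beta/e$.

For (c), $E[w^*\mid A=a]=1$ implies $E[w^{*2}\mid A=a]\ge1$. Moreover,
$$\kappa(a)=2\int\{\mathbb 1(a\le t)-F_A(t)\}^2dt\ \ge\ \frac2B\int_0^1\min(t,1-t)^2\,dt=\frac1{6B}.$$
By (6), $\rho(a)\le1-(2-1/q)\{1-\beta(a)^2\}$. This is below one by an amount depending only on $B$ and $q$. Apply Theorem 3.3. ∎

**Proof of Theorem 3.5.** We first show that large weights are rare. Fix $\delta>0$ and put $t=\delta\sqrt{nh}$. Partition $\mathcal X$ into cubes whose side $\ell$ is of order $(t/n)^{1/p}$, with a small constant. By Bernstein's inequality, with probability tending to one every doubled cube contains at most $t/2$ observations.

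Let $N_Q$ count the units in $Q$ with $w_i>t$. Let $0\le\psi_Q\le1$ be a rescaled smooth bump that equals one on $Q$ and is supported in the doubled cube. For $u=\sum_QN_Q\psi_Q$, nonnegativity of the weights gives
$$\sum_i(w_i-1)u(X_i)\ge\frac t2\sum_QN_Q^2.$$

The bumps have bounded overlap. Interpolating between the $L^2$ norms of $u$ and of its derivatives of order $p+1$ gives $\int|\widehat u|^2/\omega=O(\ell^{-1}\sum_QN_Q^2)$. Also
$$\mathcal E\Big\{\sum_i(w_i-1)\delta_{X_i}\Big\}\le\|\nu_w\|^2=O_p(\Lambda).$$
By Cauchy–Schwarz,
$$\#\{i:w_i>t\}\le\sum_QN_Q^2=O_p\{\Lambda/(\ell t^2)\}=O_p(nt^{-2-1/p}).$$
The doses within $h$ of such a unit have total length $O_p(nh\,t^{-2-1/p})=o_p(1)$. Since $\delta$ is arbitrary, for $a$ uniform on $I$,
$$\max\{w_i:|A_i-a|\le h\}=o_p(\sqrt{nh}).$$

Put $v_i=w_iK_h(A_i-a)/\sum_jw_jK_h(A_j-a)$. Then $\max_iv_i=o_p\{(nh)^{-1/2}\}$. The $v_i$ sum to one and only $O_p(nh)$ are nonzero, so $(\sum_iv_i^2)^{-1}=O_p(nh)$. Hence $\max_iv_i^2/\sum_iv_i^2=o_p(1)$.

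Condition on $a$ and the $Z_i$. Lyapunov's theorem shows that $\sum_iv_i\varepsilon_i/\{\sum_iv_i^2\sigma^2(Z_i)\}^{1/2}$ tends to $N(0,1)$. The weak law for uniformly integrable variables gives $\sum_iv_i^2\varepsilon_i^2/\sum_iv_i^2\sigma^2(Z_i)\to1$. The same holds with $\widehat\varepsilon_i$, by their uniform consistency.

The remainder in (S.13) is negligible relative to the standard error. The conditional coverage therefore tends to $1-\alpha$ in probability, and so in mean. ∎
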